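# Generalized Complementarity Problem for K-Monotone Maps in Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map is K-monotone if it satisfies the monotonicity inequality for those pairs of points which are comparable in the ordering of the cone K. The closed convex cones in a reflexive Banach space on which this suffices for solving the complementarity problem are determined. The maps are subject to a regularity assumption, which reduces to continuity in finite dimensions. It is shown that the problem is solvable for every regular, strongly K-monotone map if, and only if, the duality pairing is weakly sequentially lower semicontinuous on the product of K and its polar. For regular, coercive, K-monotone maps, the exact condition is weak sequential continuity of the pairing on that product. In a Hilbert space, the first condition means that the projection onto K is weakly sequentially continuous, and the counterexamples can be taken Lipschitzian.

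## 1. Introduction

Let $K$ be a closed convex cone in a real Banach space $X$, and let $K^*$ be the cone of those $y\in X^*$ which are nonnegative on $K$. The *generalized complementarity problem* (GCP) for a map $F$ from $K$ into $X^*$ asks for a point $x$ with

$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

In the Euclidean space $E^n$, Habetler and Price (Ref. 1) studied the *strongly K-monotone* maps, for which there is a $k>0$ such that

$$\langle x-z,F(x)-F(z)\rangle\ge k\|x-z\|^2\qquad\text{whenever } x,\ z,\ x-z\in K. \tag{2}$$

Karamardian (Ref. 2, Theorem 4.3) proved that (1) is solvable for every continuous map of this kind, on every closed convex cone in $E^n$. He needed (2) only for $z=0$, a property called *strong K-copositivity*. He posed the GCP in spaces of any dimension, but proved this theorem only in finite dimensions. It is natural to ask on which infinite-dimensional cones it remains true.

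The later existence theory generally makes up for the loss of compactness by assuming more about the map. Typical assumptions are monotonicity for all pairs of points (Refs. 3–5), pseudomonotonicity in the sense of Brezis (Ref. 6), weak lower semicontinuity of a quadratic form (Ref. 7), or complete continuity (Ref. 8). There are also order-theoretic results on Hilbert lattices (Ref. 9). Two converse theorems are close in spirit to our question. Gowda and Seidman (Ref. 7) characterized the polyhedral cones in $E^n$ by the solvability of feasible copositive-plus problems. Ernst and Théra (Ref. 10) characterized the linear operators on a Hilbert space whose variational inequalities are solvable on all bounded closed convex sets. We know of no earlier determination of the cones on which (2) suffices.

In this paper, the question is answered in every reflexive space, for the regular maps of Definition 2.2. Strong K-monotonicity suffices exactly when $\langle\cdot,\cdot\rangle$ is weakly sequentially lower semicontinuous on $K\times K^*$. K-monotonicity together with coercivity suffices exactly when $\langle\cdot,\cdot\rangle$ is weakly sequentially continuous there. For $1<p<\infty$, the first condition holds for the nonnegative cone of $\ell^p$ and fails for that of $L^p(0,1)$. It holds for the nonnegative cone of $W_0^{1,p}(\Omega)$, $\Omega\subset E^d$, precisely when $p>d$.

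The existence proofs adapt the Galerkin method and Minty's device (Refs. 3–4). The main work is in the converse, where a strongly K-monotone map without even approximate solutions is constructed on an arbitrary cone violating the first condition. The topological idea behind that construction is due to Lin and Sternfeld (Ref. 11).

## 2. Classes of Maps and Cones

Throughout, $X$ is reflexive, and $X$ and $X^*$ are locally uniformly convex. Every reflexive space has an equivalent norm of this kind (Ref. 12). The duality map $J:X\to X^*$, defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is then single-valued and continuous, and

$$\langle x-z,Jx-Jz\rangle\ge(\|x\|-\|z\|)^2. \tag{3}$$

Moreover, $x_n\rightharpoonup x$ (weak convergence) and $\|x_n\|\to\|x\|$ imply $x_n\to x$. In a Hilbert space, $J$ is the identity.

We write $x\ge z$ for $x-z\in K$, and put $K_R=\{x\in K:\|x\|\le R\}$. By Lemma 3.1 of Ref. 2, a point $x\in K$ solves (1) if, and only if,

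$$\langle u-x,F(x)\rangle\ge0\qquad\text{for all } u\in K. \tag{4}$$

By convexity, it is enough to have (4) for all $u\in K_R$, provided that $\|x\|<R$.

**Definition 2.1.** A map $F$ from $K$, or from $X$, into $X^*$ is *K-monotone* if $\langle x-z,F(x)-F(z)\rangle\ge0$ for all $x\ge z$ in its domain. It is *strongly K-monotone* if $F-kJ$ is K-monotone for some $k>0$. It is *coercive* if $\langle x,F(x)\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ in $K$.

For a map on a cone in a Hilbert space, strong K-monotonicity is exactly (2). Monotone maps are K-monotone. So are the maps which carry the ordering of $K$ into that of $K^*$, and so are sums of maps of these two types.

**Definition 2.2.** The map $F$ is *regular* if one of the following holds:

(R1) $F$ is defined on $K$ and is uniformly continuous on bounded sets;

(R2) $F$ is defined and continuous on $X$, and is bounded on each bounded subset of $\{x\in K:\langle x,F(x)\rangle\le0\}$.

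The last requirement is a weak form of the quasiboundedness of Browder and Hess (Ref. 13). In finite dimensions, every continuous map is regular.

**Definition 2.3.** The cone $K$ is a *Fatou cone* if

$$\liminf\langle x_n,y_n\rangle\ge\langle x,y\rangle \tag{5}$$

whenever $x_n\rightharpoonup x$ in $K$ and $y_n\rightharpoonup y$ in $K^*$. It is a *Dunford–Pettis cone* if $\langle x_n,y_n\rangle\to\langle x,y\rangle$ for all such sequences.

The names are chosen by analogy with Fatou's lemma and the Dunford–Pettis property. Since $K^{**}=K$, each property holds for $K$ if, and only if, it holds for $K^*$.

**Lemma 2.1.** $K$ is a Fatou cone if, and only if, $\operatorname{dist}(x_n-x,K)\to0$ whenever $x_n\rightharpoonup x$ in $K$. It is a Dunford–Pettis cone if, and only if, in addition, $\operatorname{dist}(x-x_n,K)\to0$ for all such sequences.

**Proof.** The separation theorem gives

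$$\operatorname{dist}(w,K)=\max\{-\langle w,y\rangle: y\in K^*,\ \|y\|\le1\}. \tag{6}$$

For sequences as in Definition 2.3, we have $\langle x_n,y_n\rangle-\langle x,y\rangle=\langle x_n-x,y_n\rangle+o(1)$. Hence $\operatorname{dist}(x_n-x,K)\to0$ implies (5). If these distances stay away from zero along a subsequence, choose $y_n$ attaining the maximum in (6) for $w=x_n-x$. A weakly convergent subsequence of the $y_n$ then violates (5). The same argument, with $w=x-x_n$, applies to the inequality $\limsup\langle x_n,y_n\rangle\le\langle x,y\rangle$. ∎

## 3. Existence Theorems for the GCP

The first lemma holds on every cone.

**Lemma 3.1.** If $F$ is regular and $R>0$, there exist $x_n,x\in K_R$, $f\in X^*$, and a scalar $\omega$ such that

$$x_n\rightharpoonup x,\quad F(x_n)\rightharpoonup f,\quad \langle x_n,F(x_n)\rangle\to\omega,\quad \omega\le\langle u,f\rangle\ \text{ for all } u\in K_R. \tag{7}$$

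**Proof.** For each finite-dimensional subspace $E$ of $X$, the Hartman–Stampacchia theorem (Ref. 4; Ref. 2, Corollary 3.1) gives $x_E\in K_R\cap E$ with $\langle u-x_E,F(x_E)\rangle\ge0$ for all $u\in K_R\cap E$. In particular, $\langle x_E,F(x_E)\rangle\le0$. Under either (R1) or (R2), the triples

$$\big(x_E,\ F(x_E),\ \langle x_E,F(x_E)\rangle\big)$$

therefore form a bounded net, directed by inclusion, in the reflexive space $X\times X^*\times\mathbb R$. Let $(x,f,\omega)$ be a weak cluster point. Each $u\in K_R$ belongs to $E$ eventually, so $\omega\le\langle u,f\rangle$. Finally, every point in the weak closure of a bounded subset of a reflexive space is the weak limit of a sequence from that subset (Ref. 14, Section 2.8). ∎

The next lemma extends the monotonicity inequality to points which are comparable only in the limit.

**Lemma 3.2.** Let $F$ be regular, and let $F-kJ$ be K-monotone, where $k\ge0$. Let $v,x_n\in K$, with $x_n$ and $F(x_n)$ bounded. If $\operatorname{dist}(x_n-v,K)\to0$ or $\operatorname{dist}(v-x_n,K)\to0$, then

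$$\langle x_n-v,F(x_n)-F(v)\rangle\ge k(\|x_n\|-\|v\|)^2-o(1). \tag{8}$$

**Proof.** Choose $r_n\to0$ such that $x_n\ge v+r_n$ in the first case, and $v+r_n\ge x_n$ in the second. In the first case under (R1), put $(u_n,v_n)=(x_n-r_n,v)$. Otherwise, put $(u_n,v_n)=(x_n,v+r_n)$. In all cases, $u_n$ and $v_n$ are comparable and lie in the domain of $F$. By (3),

$$\langle u_n-v_n,F(u_n)-F(v_n)\rangle\ge k(\|u_n\|-\|v_n\|)^2.$$

The differences $u_n-x_n$, $v_n-v$, $F(u_n)-F(x_n)$, and $F(v_n)-F(v)$ all tend to zero in norm, and (8) follows. ∎

**Theorem 3.1.** The GCP has a solution if $K$ is a Fatou cone and $F$ is regular and strongly K-monotone.

**Proof.** Apply Lemma 3.1 with $R>\|F(0)\|/k$. By Lemma 2.1, we may take $v=x$ in (8). The left side tends to $\omega-\langle x,f\rangle\le0$. Hence $\|x_n\|\to\|x\|$, and so $x_n\to x$. It follows that $f=F(x)$ and $\omega=\langle x,F(x)\rangle$, so that (4) holds for $u\in K_R$. Taking $u=0$ gives

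$$0\ge\langle x,F(x)\rangle\ge k\|x\|^2-\|F(0)\|\,\|x\|.$$

Thus $\|x\|<R$, and $x$ is a solution. ∎

The next theorem uses condition (ii) of Theorem 3.1 of Ref. 2, with a bounded set in place of a compact convex one. Every coercive map satisfies it.

**Theorem 3.2.** The GCP has a solution if (i) $K$ is a Dunford–Pettis cone, (ii) $F$ is regular and K-monotone, and (iii) there is a nonempty bounded set $D\subset K$ such that each $x\in K\setminus D$ admits a $z\in D$ with $\langle x-z,F(x)\rangle>0$.

**Proof.** Apply Lemma 3.1 with $R>\sup_{z\in D}\|z\|$. Taking $k=0$ and $v=x$ in (8), we get $\omega\ge\langle x,f\rangle$. Hence, by (7),

$$\omega=\langle x,f\rangle,\qquad \langle u-x,f\rangle\ge0\quad\text{for all } u\in K_R. \tag{9}$$

Let $h\in K\cup\{-x\}$ and $0<s<1$. The point $v=x+sh$ lies in $K$ and is comparable with $x$. By Lemma 2.1, it satisfies one of the two distance conditions of Lemma 3.2. Passing to the limit in (8), we obtain $s\langle h,F(x+sh)-f\rangle\ge0$. Dividing by $s$ and letting $s\to0$ gives $\langle h,F(x)-f\rangle\ge0$.

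Add these inequalities for $h=u\in K_R$ and $h=-x$. Together with (9), this yields $\langle u-x,F(x)\rangle\ge0$ for all $u\in K_R$. By (iii), $x\in D$. Hence $\|x\|<R$, and $x$ is a solution. ∎

## 4. Necessity of the Conditions on the Cone

We first construct a map without solutions on one particular cone of sequences, and then transfer it to every cone which is not a Fatou cone. Let $e_1,e_2,\dots$ be the unit vectors of $c_0$, and let $\Delta$ be the convex hull of $0,e_1,e_2,\dots$.

The following lemma is an explicit version of the construction of Lin and Sternfeld (Ref. 11), who used an infinite fan of triangles. We include a proof because two different norms are involved.

**Lemma 4.1.** There exist a map $T:c_0\to\Delta$ and a constant $L>0$ such that, for all $a,a'\in c_0$,

$$\|Ta-Ta'\|_1\le L\|a-a'\|_\infty,\qquad \|a-Ta\|_\infty\ge1/192.$$

**Proof.** For integers $n\ge1$ and $0\le s\le1$, put $\gamma(n+s)=(1-s)e_n+se_{n+1}$. Let

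$$\Sigma=\{r\gamma(\theta):r\ge0,\ \theta\ge1\}.$$

This is the set of nonnegative sequences whose support lies in a pair of consecutive indices. We have

$$\min\{1,|\theta-\theta'|\}\le\|\gamma(\theta)-\gamma(\theta')\|_1\le2|\theta-\theta'|.$$

Hence, for $a=r\gamma(\theta)$ and $a'=r'\gamma(\theta')$,

$$|r-r'|\le\|a-a'\|_1,\qquad r\min\{1,|\theta-\theta'|\}\le2\|a-a'\|_1. \tag{10}$$

Put $\lambda(r)=\max\{-2,\min\{1,12r-11\}\}$. Define $S(r\gamma(\theta))=\rho\,\gamma(\Theta)$, where

$$\rho=\min\{1,\ |4r-2|+(3-\theta)^+\},\qquad
\Theta=\begin{cases}1,& r\le1/2,\\ \max\{1,\theta+\lambda(r)\},& r>1/2.\end{cases}$$

At $r=1/2$, the two formulas for $\Theta$ give the same value of $S$, since they agree if $\theta\le3$, while $\rho=0$ if $\theta\ge3$. Thus $S$ is a bounded Lipschitzian function of $(r,\theta)$, with values in $\Sigma\cap\Delta$. It equals $e_1$ for $r\le1/4$. By (10), it is therefore Lipschitzian on $\Sigma$ for the norm $\|\cdot\|_1$.

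We claim that $\|a-Sa\|_1\ge1/24$ on $\Sigma$. Suppose that this fails at $a=r\gamma(\theta)$, so that $|r-\rho|<1/24$. If $\rho=1$, then $r>23/24$ and $\Theta-\theta>1/2$. If $\rho<1$, then $1/4<r<3/4$ and $\theta>2$, whence $\theta-\Theta>1$. In both cases, (10) gives $\|a-Sa\|_1\ge1/8$, a contradiction.

Now define $\sigma$ on $c_0$ by

$$(\sigma a)_n=\Big(a_n-\sup_{|m-n|\ge2}a_m^+\Big)^+.$$

Two positive coordinates of $\sigma a$ must be adjacent. Thus $\sigma$ maps $c_0$ into $\Sigma$. It fixes every point of $\Sigma$, and $\|\sigma a-\sigma a'\|_1\le8\|a-a'\|_\infty$. The map $T=S\circ\sigma$ has the required Lipschitz property, and

$$1/24\le\|\sigma a-S\sigma a\|_1=\|\sigma a-\sigma Ta\|_1\le8\|a-Ta\|_\infty.\qquad ∎$$

Let $Z=c_0\times c_0\times\mathbb R$, with the supremum norm. We regard a point $\xi=(a,b,t)$ of $Z$ as a single sequence when forming $\|\xi\|_1$, $\|\xi\|_2$, or the dot product with a finitely supported vector. Let

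$$C=\{(a,b,t)\in Z:\ |a_n|\le b_n+t\ \text{ for all } n\}.$$

**Lemma 4.2.** There exist maps $G:Z\to Z$ and $\tau:c_0\to\Delta$, and a constant $\kappa>0$, with the following properties.

(i) Near each point of $Z$, the map $G$ is continuous and has its values in a fixed finite-dimensional coordinate subspace. On the square-summable sequences, $G$ is Lipschitzian for $\|\cdot\|_2$.

(ii) If $\xi-\xi'\in C$, then $(\xi-\xi')\cdot(G\xi-G\xi')\ge0$.

(iii) For every $\xi=(a,b,t)$,

$$\big(\xi-(\tau(a),0,0)\big)\cdot G\xi\ \ge\ \kappa\big(1+\|G\xi\|_1+\|G\xi\|_2^2\big). \tag{11}$$

**Proof.** For $c>0$ and $\zeta$ in $E^1$ or $E^2$, let $\psi_c(\zeta)=(1-c/|\zeta|)^+\zeta$, with $\psi_c(0)=0$. This map is monotone and nonexpansive, and

$$\zeta\cdot\psi_c(\zeta)=|\psi_c(\zeta)|^2+c|\psi_c(\zeta)|.$$

For $|\zeta|>2c$, its Jacobian matrix is symmetric, with eigenvalues at least $1/2$.

Fix the constants

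$$c=\frac1{384(L+1)},\qquad \varepsilon=\frac{c^2}2,\qquad \Lambda=\frac L{\sqrt\varepsilon}.$$

Let $\tau=\tau(a)$ be the image under $T$ of the sequence $(\psi_{2c}(a_n))_n$. Then $\|\tau-Ta\|_1\le2cL$, so Lemma 4.1 gives $\|a-\tau\|_\infty\ge2c$. Put

$$g_n=\psi_c(a_n-\tau_n),\qquad \zeta_n=(a_n,\Lambda b_n),\qquad m_n=(m_n',m_n'')=\psi_c(\zeta_n),$$

and define

$$G(a,b,t)=\big(g+\varepsilon m',\ \varepsilon\Lambda m'',\ L^2t\big). \tag{12}$$

The sequences $a-\tau$ and $(|\zeta_n|)_n$ belong to $c_0$ and depend continuously on $\xi$. Since $\psi_c$ is nonexpansive and vanishes near zero, (i) follows from the Lipschitz property of $T$.

To prove (ii), let $\delta$ denote the increment from $\xi'$ to $\xi$. Then

$$\delta\xi\cdot\delta G=\sum_n\delta a_n\,\delta g_n+\varepsilon M+L^2(\delta t)^2,\qquad M=\sum_n\delta\zeta_n\cdot\delta m_n, \tag{13}$$

and each term of $M$ is nonnegative. Let $\theta_n\in[0,1]$ be the fraction of the segment from $\xi'$ to $\xi$ on which $|a_n|>2c$. On that part, $|\zeta_n|>2c$ as well. Integration along the segment gives

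$$|\delta\psi_{2c}(a_n)|=\theta_n|\delta a_n|,\qquad M\ge\delta\zeta_n\cdot\delta m_n\ge\tfrac12\theta_n\Lambda^2(\delta b_n)^2.$$

Since $\delta\xi\in C$, it follows that

$$\theta_n^2(\delta a_n)^2\le2\theta_n(\delta b_n)^2+2(\delta t)^2\le4M/\Lambda^2+2(\delta t)^2.$$

This holds for every $n$, so Lemma 4.1 yields $\|\delta\tau\|_1^2\le4\varepsilon M+2L^2(\delta t)^2$. Also, $\delta g_n=\lambda_n(\delta a_n-\delta\tau_n)$ for some $\lambda_n\in[0,1]$, whence $\delta a_n\,\delta g_n\ge-(\delta\tau_n)^2/4$. The first sum in (13) is thus at least $-\varepsilon M-L^2(\delta t)^2/2$, which proves (ii).

Finally, the left side of (11) equals

$$\|g\|_2^2+c\|g\|_1+\varepsilon\sum_n\big(|m_n|^2+c|m_n|\big)-\varepsilon\,\tau\cdot m'+L^2t^2.$$

Here $\|g\|_2\ge c$, because $\|a-\tau\|_\infty\ge2c$. Also, $2\,\tau\cdot m'\le1+\sum|m_n|^2$. The expression is therefore at least

$$\frac{c^2}4+\frac12\|g\|_2^2+c\|g\|_1+\frac\varepsilon2\sum_n|m_n|^2+\varepsilon c\sum_n|m_n|+L^2t^2.$$

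In view of (12) and $|t|\le1+t^2$, this gives (11) for a sufficiently small $\kappa$. ∎

**Lemma 4.3.** If $K$ is not a Fatou cone, there exist $x\in K$, a bounded sequence $x_m\in K$, and a bounded linear map $B:X\to Z$ such that

$$BK\subset C,\qquad \|Bx\|_2<\infty,\qquad \|B(x_m-x)-(e_m,0,0)\|_\infty\le\kappa\quad\text{for all } m. \tag{14}$$

If $X$ is a Hilbert space, $B$ can be chosen bounded for $\|\cdot\|_2$.

**Proof.** By Lemma 2.1 and (6), there are $x_n\rightharpoonup x$ in $K$ and $p_n\rightharpoonup p$ in $K^*$ such that $w_n=x_n-x$ satisfies $\langle w_n,p_n\rangle=-1$. We first arrange that there is also a bounded sequence $q_n\in K^*$ with $\langle w_n,q_n\rangle=1$.

If $\operatorname{dist}(-w_n,K)$ does not tend to zero, this follows from (6) along a subsequence. Otherwise, choose $h_j\in K$ with $h_j+w_j\to0$; in particular, $h_j\rightharpoonup0$. For large $n$, we have $|\langle w_n,p\rangle|<1/4$. We can then choose $j=j(n)>n$ so large that

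$$\langle w_n+h_j,p_n\rangle\le-1/2,\qquad \langle w_n+h_j,p_j\rangle\ge1/2.$$

Replace $x_n$ by $x_n+h_{j(n)}$, which lies in $K$ and still converges weakly to $x$. Suitable multiples of $p_n$ and $p_{j(n)}$ serve as the new $p_n$ and $q_n$.

Pass to a subsequence on which $p_n$ and $q_n$ converge weakly, and call their limits $p$ and $q$. Put

$$y=p+q,\qquad 2\alpha_n=(q_n-q)-(p_n-p),\qquad 2\beta_n=(q_n-q)+(p_n-p).$$

Then $y+\beta_n+\alpha_n=p+q_n$ and $y+\beta_n-\alpha_n=q+p_n$ belong to $K^*$. The sequences $w_n,\alpha_n,\beta_n$ are weakly null, and

$$\langle w_n,\alpha_n\rangle\to1,\qquad \langle w_n,\beta_n\rangle\to0,\qquad \langle w_n,y\rangle\to0.$$

Select a further subsequence inductively, so that these three quantities are within $\kappa$ of their limits and

$$|\langle w_m,\alpha_n\rangle|+|\langle w_m,\beta_n\rangle|\le\kappa\quad(m\ne n),\qquad |\langle x,\alpha_n\rangle|+|\langle x,\beta_n\rangle|\le2^{-n}.$$

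Then (14) holds for

$$Bz=\big((\langle z,\alpha_n\rangle)_n,\ (\langle z,\beta_n\rangle)_n,\ \langle z,y\rangle\big).$$

In a Hilbert space, require also that $|\langle\alpha_m,\alpha_n\rangle|+|\langle\beta_m,\beta_n\rangle|\le2^{-n}$ for $m<n$. The two Gram matrices then have bounded absolute row sums, and so define bounded operators on $\ell^2$. Hence $B$ is bounded for $\|\cdot\|_2$. ∎

We can now prove the converse of Theorem 3.1.

**Theorem 4.1.** If $K$ is not a Fatou cone, there exist a strongly K-monotone map $F$ satisfying (R2) and constants $R,\mu>0$ such that

$$\langle z,F(z)\rangle+R\operatorname{dist}(F(z),K^*)\ge\mu\qquad\text{for all } z\in K. \tag{15}$$

In particular, the GCP has no solution. If $X$ is a Hilbert space, $F$ can be chosen Lipschitzian on $X$.

**Proof.** With the notation of Lemmas 4.2 and 4.3, let $R>0$ bound the norms of $x$ and all the $x_m$. Put $k=2\kappa/R^2$ and

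$$\xi=(a,b,t)=B(z-x),\qquad F_0(z)=B^*G\xi,\qquad F(z)=F_0(z)+kJz.$$

By (i) of Lemma 4.2, $F$ is continuous, and it is Lipschitzian in the Hilbert case. By (ii) and $BK\subset C$, the map $F_0$ is K-monotone. Thus $F$ is strongly K-monotone.

Given $z$, let $u=x+\sum_m\tau_m(a)(x_m-x)$. Since $\tau(a)\in\Delta$, we have $u\in K_R$. By (14), $B(z-u)$ differs from $\xi-(\tau(a),0,0)$ by at most $\kappa$ in the supremum norm. Hence (11) gives $\langle z-u,F_0(z)\rangle\ge\kappa$. Moreover,

$$\langle z-u,Jz\rangle\ge\|z\|^2-R\|z\|\ge-R^2/4.$$

Therefore, $\langle z-u,F(z)\rangle\ge\kappa/2$. Since $-\langle u,F(z)\rangle\le R\operatorname{dist}(F(z),K^*)$, we obtain (15) with $\mu=\kappa/2$.

To check (R2), suppose that $\langle z,F(z)\rangle\le0$. Then, by (11),

$$0\ge(\xi+Bx)\cdot G\xi\ge\kappa\big(\|G\xi\|_1+\|G\xi\|_2^2\big)-(1+\|Bx\|_2)\|G\xi\|_2.$$

This bounds first $\|G\xi\|_2$ and then $\|G\xi\|_1$, independently of $z$. Since $\|F_0(z)\|\le\|B\|\,\|G\xi\|_1$, condition (R2) holds. ∎

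The converse of Theorem 3.2 needs one further, simpler construction.

**Theorem 4.2.** If $K$ is not a Dunford–Pettis cone, there is a coercive K-monotone map $F$ satisfying (R2) for which the GCP has no solution. If $X$ is a Hilbert space, $F$ can be chosen Lipschitzian on $X$.

**Proof.** Strongly K-monotone maps are coercive. By Theorem 4.1, we may thus assume that $K$, and hence $K^*$, is a Fatou cone. There are then $x_n\rightharpoonup x$ in $K$ and $y_n\rightharpoonup y$ in $K^*$ for which $\langle x_n-x,y_n-y\rangle$ has a positive limit. By Lemma 2.1, applied to $K$ and to $K^*$, the sequences $x_n-x$ and $y_n-y$ differ by norm-null sequences from some $h_n\in K$ and $p_n\in K^*$. These are weakly null. After rescaling and passing to a subsequence, we have

$$\langle h_n,p_n\rangle=1,\qquad 0\le\langle h_m,p_n\rangle\le4^{-m-1}\quad(m\ne n). \tag{16}$$

Define

$$\nu(z)=\sup_n\langle z,p_n\rangle,\qquad F_0(z)=\sum_{n\ge1}2^{-n}\big(\nu(z)-1+2^{-n}\big)p_n.$$

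The function $\nu$ is nonnegative, Lipschitzian, and nondecreasing for the ordering of $K$. Hence $F_0$ is Lipschitzian and K-monotone.

Let $R=48\sup\|h_n\|$. We claim that each $z\in K$ admits a $u\in K_R$ with $\langle z-u,F_0(z)\rangle>0$. If $\nu(z)\ge1$, all coefficients in $F_0(z)$ are positive, and $u=0$ will do. Otherwise, put $s=1-\nu(z)\in(0,1]$. Since $0\le\langle z,p_n\rangle\le1$,

$$\langle z,F_0(z)\rangle\ge-s\sum_{2^{-n}<s}2^{-n}\ge-2s^2.$$

Choose $m$ with $s/4<2^{-m}\le s/2$. By (16),

$$\langle h_m,F_0(z)\rangle\le-s^2/8+4^{-m-1}\le-s^2/16.$$

Thus $u=48h_m$ gives $\langle z-u,F_0(z)\rangle\ge s^2$, and the claim is proved.

Now let $F(z)=F_0(z)+(1-R/\|z\|)^+Jz$. The added term is the gradient of the convex function $\frac12[(\|z\|-R)^+]^2$. It is monotone, continuous, and bounded on bounded sets, and it is nonexpansive in a Hilbert space. Its pairing with $z-u$ is nonnegative for $u\in K_R$, so (4) fails at every $z\in K$. Finally, $F$ is coercive, because on $K$

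$$\langle z,F(z)\rangle\ge\langle z,F_0(0)\rangle+\|z\|(\|z\|-R).\qquad ∎$$

The four theorems combine to give our main result.

**Theorem 4.3.** (a) The GCP on $K$ is solvable for every regular, strongly K-monotone map if, and only if, $K$ is a Fatou cone.

(b) It is solvable for every regular, coercive, K-monotone map if, and only if, $K$ is a Dunford–Pettis cone.

In particular, each of these two solvability properties holds for $K$ if, and only if, it holds for $K^*$.

## 5. Hilbert-Space Case

In this section, $X$ is a Hilbert space and $P$ is the metric projection onto $K$. We use two standard facts (Ref. 15). First, $x=Pz$ if, and only if, $x\in K$, $x-z\in K^*$, and $\langle x,x-z\rangle=0$. Second, the gradient of $\phi=\frac12\operatorname{dist}(\cdot,K)^2$ is $I-P$.

**Theorem 5.1.** The following statements are equivalent:

(a) the GCP is solvable for every $F:K\to X$ which satisfies (2) and is uniformly continuous on bounded sets;

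(b) the GCP is solvable for every Lipschitzian $F:K\to X$ which satisfies (2);

(c) $K$ is a Fatou cone;

(d) $z_n\rightharpoonup z$ implies $Pz_n\rightharpoonup Pz$.

**Proof.** Theorems 3.1 and 4.1 show that (a), (b), and (c) are equivalent.

Assume (c), and let $z_n\rightharpoonup z$. If a subsequence of the bounded sequence $Pz_n$ converges weakly to $x$, then $x\in K$ and $x-z\in K^*$. By (5), $\langle x,x-z\rangle\le0$. Hence $x=Pz$, which proves (d).

Assume (d), let $x_n\rightharpoonup x$ in $K$, and put $w_n=x_n-x$. Since $\phi(x_n)=0$,

$$-\phi(w_n)=\int_0^1\langle x,(I-P)(w_n+sx)\rangle\,ds.$$

The integrands are uniformly bounded and converge to $\langle x,(I-P)(sx)\rangle=0$. Thus $\operatorname{dist}(w_n,K)\to0$, and (c) follows from Lemma 2.1. ∎

For strongly K-copositive maps, the answer is much more restrictive. We record it for comparison. It follows quickly from the theorem of Lin and Sternfeld (Ref. 11) that every noncompact closed convex subset of a Banach space has a Lipschitzian self-map without fixed points.

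**Proposition 5.1.** The GCP is solvable for every continuous, strongly K-copositive map if, and only if, $K_1$ is compact. The same is true for Lipschitzian maps.

**Proof.** If $K_1$ is compact, the proof of Theorem 4.3 of Ref. 2 applies unchanged. Otherwise, take a unit vector $e\in K$ and let $Q=e+K_{1/8}$. Let $P_Q$ be the projection onto $Q$, and let $A_0:Q\to Q$ be Lipschitzian and without fixed points. The Lipschitzian map

$$Az=e+\min\{1,2\|z\|\}\,(A_0P_Qz-e)$$

has its values in $Q\subset K$ and agrees with $A_0$ on $Q$. It thus has no fixed point. Since $\|Az-A(0)\|\le\|z\|/4$, the map $F=I-A$ is strongly K-copositive. At every $z\in K$, (4) fails for $u=Az$. ∎

The next example shows that continuity on $K$ cannot replace regularity in Theorem 3.1.

**Example 5.1.** In $\ell^2\times\ell^2\times\mathbb R$, consider the closed convex cone

$$K=\Big\{(a,v,t):\ 0\le nv_n\le a_n\ \text{for all } n,\quad \sum_n(a_n-nv_n)\le t\Big\}.$$

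Let $z^j\rightharpoonup z$ in $K$, and let $\Pi_N$ be the projection which sets $a_n$ and $v_n$ equal to zero for $n>N$. Replacing $v_n$ by $a_n/n$ moves $(I-\Pi_N)z^j$ into $K$, by a distance of at most $\|z^j\|/N$. Since $\Pi_Nz^j\to\Pi_Nz$,

$$\limsup_j\operatorname{dist}(z^j-z,K)\le\sup_j\|z^j\|/N+\|z-\Pi_Nz\|.$$

Letting $N\to\infty$, we see that $K$ is a Fatou cone.

The map $B(a,v,t)=(a,(nv_n)_n,t)$ is linear on $K-K$ and carries $K$ into $C$. It is unbounded, but its restriction to $K$ is continuous into $Z$, because $0\le nv_n\le a_n$. Moreover, (14) holds with $x=(0,0,1)$ and $x_m=(e_m,0,1)$. The adjoint $B^*$ is defined on finitely supported vectors. By (i) of Lemma 4.2, the formula in the proof of Theorem 4.1 therefore defines a continuous map $F$ on $K$. That proof shows that $F$ satisfies (2) and (15), so the GCP has no solution.

## 6. Particular Cones

Let $1<p<\infty$. The usual norms of the spaces below satisfy the assumptions of Section 2.

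**Theorem 6.1.** (a) For a $\sigma$-finite measure, the nonnegative cone of $L^p$ is a Fatou cone if, and only if, the measure is purely atomic. The nonnegative cone of $\ell^p$ is not a Dunford–Pettis cone.

(b) For a nonempty open set $\Omega\subset E^d$, the nonnegative cone of $W_0^{1,p}(\Omega)$ is a Fatou cone if, and only if, $p>d$. It is never a Dunford–Pettis cone.

(c) For a bounded Lipschitz domain $\Omega\subset E^d$, the nonnegative cone of $W^{1,p}(\Omega)$ is a Dunford–Pettis cone if $p>d$, and is not a Fatou cone if $p\le d$.

(d) Neither the Lorentz cone $\{(t,a)\in\mathbb R\times\ell^2:t\ge\|a\|\}$ nor the cone of positive semidefinite Hilbert–Schmidt operators on $\ell^2$ is a Fatou cone.

**Proof.** (a) Weak convergence implies convergence on each atom. In the purely atomic case, (5) is thus Fatou's lemma. Otherwise, let $r_n$ be Rademacher functions on an atomless set $A$ of finite positive measure. Then $1_A+r_n$ and $1_A-r_n$ violate (5). For the last assertion, take $x_n=y_n=e_n$.

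(b) and (c) for $p>d$. In $W^{1,p}(\Omega)$, with $\Omega$ as in (c), a weakly null sequence $w_n$ tends to zero uniformly. Since $\|w_n\|_\infty\pm w_n\ge0$, Lemma 2.1 applies.

The elements of $W_0^{1,p}(\Omega)$ are continuous and vanish at the boundary and at infinity, and weak convergence implies locally uniform convergence. Let $x_n\rightharpoonup x$ with $x_n\ge0$. For $\eta>0$, the function $(x-\eta)^+$ has compact support in $\Omega$, so $x_n\ge(x-\eta)^+$ for large $n$. Hence

$$\limsup\operatorname{dist}(x_n-x,K)\le\|x-(x-\eta)^+\|.$$

The right side tends to zero with $\eta$, so $K$ is a Fatou cone. Next, let $y_n\in K^*$ be the normalized evaluations at a sequence of points which leaves every compact subset of $\Omega$. They vanish eventually on each test function, so $y_n\rightharpoonup0$. Taking absolute values of norming elements, we find unit vectors $x_n\in K$ with $\langle x_n,y_n\rangle=1$. A weakly convergent subsequence shows that $K$ is not a Dunford–Pettis cone.

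(b) and (c) for $p\le d$. We use the periodically distributed holes of Cioranescu and Murat (Ref. 16). Let $\operatorname{cap}(r,R)$ be the minimum of $\int|\nabla u|^p$ over the Sobolev functions which vanish outside a ball of radius $R$ and are at least one on the concentric ball of radius $r$. This capacity is continuous in $r$. Since $p\le d$, it tends to zero as $r\to0$.

Divide a fixed closed cube $Q\subset\Omega$ into $n^d$ equal cubes. Let $U_i$ be the inscribed balls, and let $R_n$ be their radius. By scaling, $\operatorname{cap}(R_n/2,R_n)$ is a constant multiple of $n^{p-d}$. For large $n$, we can therefore choose $r_n<R_n/2$ with $\operatorname{cap}(r_n,R_n)=n^{-d}$. Let $u_n$ be the sum of the corresponding minimizers on the $U_i$. Then $0\le u_n\le1$ and $\int|\nabla u_n|^p=1$. By Poincaré's inequality, $\|u_n\|_{L^p}=O(1/n)$, so $u_n\rightharpoonup0$. If $x$ is a nonnegative test function equal to one on $Q$, then $x-u_n\in K$.

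Suppose that $K$ is a Fatou cone. By Lemma 2.1, there are $v_n\ge u_n$ with $v_n\to0$ in norm. Let $c_i$ be the mean of $v_n$ on $U_i$. Since $v_n\to0$ in $L^p$, at least half of the balls have $c_i\le1/2$ when $n$ is large. On such a ball, take a cutoff function $\chi_i$ which equals one on the concentric ball of radius $R_n/2$ and has gradient $O(n)$. Then $2\chi_i(v_n-c_i)$ is admissible for $\operatorname{cap}(r_n,R_n)$. Poincaré's inequality gives

$$n^{-d}\le\mathrm{const}\int_{U_i}|\nabla v_n|^p,$$

with a constant independent of $i$ and $n$. Summing over these balls contradicts $v_n\to0$. The argument applies in both spaces.

(d) Both cones are self-polar, the second in the space of symmetric Hilbert–Schmidt operators. Inequality (5) fails for the pairs $(1,\pm e_n)$ and $(e_1\pm e_n)\otimes(e_1\pm e_n)$, respectively. ∎

We have not determined the cones on which continuity on $K$ alone can replace regularity. By Theorem 4.1 and Example 5.1, they form a proper subclass of the Fatou cones. The last theorem shows that this subclass contains the infinite-dimensional orthant.

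**Theorem 6.2.** On the nonnegative cone $K$ of $\ell^p$, the GCP has a solution whenever $F$ is continuous and strongly K-monotone on $K$.

**Proof.** By Theorem 3.1 in finite dimensions, the problem restricted to the first $n$ coordinates has a solution $x_n$, and $\|x_n\|\le\|F(0)\|/k$. Along a subsequence, $x_n\rightharpoonup x$. Let $v_n$ be the coordinatewise minimum of $x_n$ and $x$. By dominated convergence, $v_n\to x$ in norm. Since $0\le x_n-v_n\le x_n$, coordinatewise complementarity gives $\langle x_n-v_n,F(x_n)\rangle=0$. Hence

$$k(\|x_n\|-\|v_n\|)^2\le-\langle x_n-v_n,F(v_n)\rangle\to0.$$

Thus $x_n\to x$ in norm. By the continuity of $F$, the point $x$ satisfies (1). ∎
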